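\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{fact}
\declaretheorem[sibling=theorem,style=remark]{remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\algr}{\textnormal{\textsc{RawlsianAlg}}}
\newcommand{\algu}{\textnormal{\textsc{UtilitarianAlg}}}
\newcommand{\algn}{\textnormal{\textsc{NearestAlg}}}

\title{Welfare-Centric Clustering via Subadditivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In welfare-centric clustering, each demographic group pays for its distance to the centers and for its disproportionate representation in the clusters. Zhang, Esmaeili, and Morgenstern gave approximation algorithms for minimizing the maximum (Rawlsian) and the sum (Utilitarian) of these payments. We derive both of their guarantees, for the same algorithms, from two short lemmas. The proof extends the representation penalty to a subadditive function of signed vectors, so that one inequality controls both the merging of clusters and the rounding error. We also show that the Rawlsian guarantee needs no network flows: it suffices to take an optimal vertex of the linear program and send each fractionally assigned point to its nearest center.
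\end{abstract}

\section{Introduction}
When a clustering determines how people are treated, a demographic group can be harmed in two ways. Its members may be far from their centers, or they may be concentrated in some clusters and missing from others. Most formulations of fair clustering address one of these harms. Dickerson et al.~\cite{dickerson} argued for weighing both in a single measure of welfare.

Zhang, Esmaeili, and Morgenstern~\cite{zem} turned this proposal into a Rawlsian and a Utilitarian objective. For each, they choose $k$ centers with an $\alpha$-approximation algorithm that looks only at distances, solve an assignment linear program (LP), and round it with min-cost flows. Suppose there are $m$ groups, group $h$ has $n_h$ members, and distances are raised to the power $p\in\{1,2\}$. Their two main theorems bound the resulting cost by
\begin{equation}\label{eq:target}
(2+\alpha)\,\OPT+c \quad (p=1), \qquad\qquad (6+4\alpha)\,\OPT+c \quad (p=2),
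\end{equation}
where the additive term $c$ is, for the Rawlsian and Utilitarian objectives respectively,
\begin{equation}\label{eq:constants}
c_R=\frac{(m+1)k}{\min_h n_h}, \qquad\qquad c_U=2k\sum_h\frac1{n_h}.
\end{equation}

Their proof, in its arXiv version, consists of eight lemmas and sixteen claims. It treats the two objectives separately. It also splits into over-represented and under-represented cases, once when clusters are merged and again when the LP is rounded. None of these divisions is needed. The penalty of a cluster is a maximum of three linear functions, so it makes sense for any signed vector and is subadditive. Merging adds one cluster to another, and rounding adds an error vector to a cluster. The same inequality therefore handles both steps.

\paragraph{Our Contributions and Outline.} Section~\ref{sec:related} identifies the ideas taken from earlier work, and Section~\ref{sec:problem} defines the objectives. In Section~\ref{sec:both} we obtain \eqref{eq:target} for both algorithms of~\cite{zem} from two lemmas. The only outside tool in that analysis is the integrality of network flows. In Section~\ref{sec:nearest} we remove this tool too for the Rawlsian objective, and for the Utilitarian objective with two groups, by using a simpler rounding rule. That section is an alternative route and is not needed for \eqref{eq:target}. Complete proofs are in the Appendix.

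\section{Related Work}\label{sec:related}
Proportional representation in clusters was first studied by Chierichetti et al.~\cite{chierichetti}. Bercea et al.~\cite{bercea} and Bera et al.~\cite{bera} introduced the plan of fixing centers and then rounding a fractional assignment. Both move each optimal cluster to a nearby chosen center, and we use this routing argument in the form given in~\cite{bera}. The resulting factor $3^{p-1}$ also appears in work of Goyal and Jaiswal~\cite{goyal} on socially fair clustering, an objective introduced in~\cite{abbasi,ghadiri}. The rounding network is due to~\cite{bercea}. Zhang et al.~\cite{zem} adapted this plan to welfare: the objectives, the choice of centers, the LPs, and the use of one network per color are theirs.

The role of merging has been recognized before. Hakim et al.~\cite{hakim} call a fairness objective \emph{mergeable} if merging clusters never worsens it, and they extend the routing argument to such objectives. Cheng et al.~\cite{cheng} use the fact that fairness constraints are homogeneous linear inequalities and so survive the addition of clusters. Subadditivity is the corresponding property of a penalty. What we add is its use on signed vectors, where it also bounds the rounding error.

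Finally, counting the fractional variables at a vertex is a classical technique, used for scheduling by Lenstra, Shmoys, and Tardos~\cite{lst}. For clustering with prescribed sizes, see Brieden, Gritzmann, and Klemm~\cite[Lemma~4]{brieden}. Section~\ref{sec:nearest} applies such a count to each color separately.

\section{Problem Statement}\label{sec:problem}
A set $\cC$ of $n$ points in a space with metric $d$ is partitioned into $m$ nonempty color classes $\cC^h$. Let $n_h=|\cC^h|$ and $r_h=n_h/n$, and let $\chi(j)$ be the color of point $j$. The parameters are $p\in\{1,2\}$, $\lambda\in[0,1]$, and tolerances $\alpha_h,\beta_h\ge0$.

A solution is a set $S$ of at most $k$ centers with an assignment $\phi:\cC\to S$. Its clusters are $C_i=\phi^{-1}(i)$. Let $\nu(h,i)$ be the distance from $|C_i\cap\cC^h|/|C_i|$ to the interval $[r_h-\beta_h,\,r_h+\alpha_h]$, or $0$ if $C_i$ is empty. The distance cost, violation, and disutility of color $h$ are
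\begin{equation}\label{eq:disutility}
\cD_h=\sum_{j\in\cC^h}d^p(j,\phi(j)),\qquad
\cV_h=\sum_{i\in S}|C_i|\,\nu(h,i),\qquad
D_h=\frac{\lambda\cD_h+(1-\lambda)\cV_h}{n_h}.
\end{equation}
The two objectives are norms of the vector $D=(D_h)_h$:
\[
\textbf{Rawlsian:}\quad \OPT_R=\min_{S,\phi}\|D\|_\infty,
\qquad\qquad
\textbf{Utilitarian:}\quad \OPT_U=\min_{S,\phi}\|D\|_1 .
\]
In statements that hold for both, $(\|\cdot\|,\OPT,c)$ stands for either $(\|\cdot\|_\infty,\OPT_R,c_R)$ or $(\|\cdot\|_1,\OPT_U,c_U)$. Both norms are monotone on nonnegative vectors.

Write $d(j,S)=\min_{i\in S}d(j,i)$ and $\delta_h(S)=\frac1{n_h}\sum_{j\in\cC^h}d^p(j,S)$. Minimizing $\|\delta(S)\|_\infty$ is \emph{socially fair clustering}. Minimizing $\|\delta(S)\|_1$ is \emph{weighted clustering} with weights $1/n_{\chi(j)}$. In either case, an $\alpha$-approximation algorithm returns at most $k$ centers $S$ with
\begin{equation}\label{eq:centers}
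\|\delta(S)\|\le\alpha\,\|\delta(S')\|\qquad\text{for every set $S'$ of at most $k$ centers.}
\end{equation}

\section{Algorithms and Theoretical Guarantees}\label{sec:algorithms}
We first extend the violation from clusters to all vectors $y\in\mathbb R^{\cC}$. Write $y(A)=\sum_{j\in A}y_j$ and $[\ell_h,u_h]=[r_h-\beta_h,\,r_h+\alpha_h]\cap[0,1]$, and define
\begin{equation}\label{eq:f}
f_h(y)=\max\bigl\{0,\;\; y(\cC^h)-u_h\,y(\cC),\;\; \ell_h\,y(\cC)-y(\cC^h)\bigr\}.
\end{equation}
For $y\ge0$, truncating the interval to $[0,1]$ does not affect this value, because $0\le y(\cC^h)\le y(\cC)$. In particular, $f_h(\one_{C_i})=|C_i|\,\nu(h,i)$. A maximum of linear functions is subadditive, so
\begin{equation}\label{eq:sub}
f_h(y+y')\le f_h(y)+f_h(y')\qquad\text{for all }y,y'\in\mathbb R^{\cC}.
\end{equation}

Fix centers $S$. For any matrix $x\in\mathbb R^{S\times\cC}$ with rows $x_i$, put
\[
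\cD_h(x)=\sum_{i\in S}\sum_{j\in\cC^h}d^p(j,i)\,x_{ij},\qquad\qquad \cV_h(x)=\sum_{i\in S}f_h(x_i),
\]
and form $D_h(x)$ as in \eqref{eq:disutility}. On the $0/1$ matrix of an assignment these agree with the earlier definitions. The assignment LP of~\cite{zem} is
\begin{equation}\label{eq:lp}
\OPT^{\mathrm{LP}}=\min\Bigl\{\|D(x)\| \;:\; x\ge0,\ \ \sum_{i\in S}x_{ij}=1\ \text{ for all } j\in\cC\Bigr\}.
\end{equation}
To write it linearly, replace $f_h(x_i)$ by a variable $t_{ih}$ that is at least each of the three terms in \eqref{eq:f}. In the Rawlsian case, minimize a further variable $z$ subject to $\lambda\cD_h(x)+(1-\lambda)\sum_i t_{ih}\le n_hz$ for all $h$.

\subsection{Algorithms for Both Objectives: \algr{} and \algu}\label{sec:both}

\begin{algorithm}[h!]
\caption{\algr{} and \algu{} of Zhang et al.~\cite{zem}}\label{alg:flow}
\begin{algorithmic}[1]
\State Choose centers $S$ satisfying \eqref{eq:centers}.
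\State Find any optimal solution $x$ of LP \eqref{eq:lp}.
\State Obtain $\hat x$ by flow rounding on each $\cC^h$ separately (Rawlsian) or on all of $\cC$ (Utilitarian).
\State \textbf{Return} $S$ and the assignment $\hat x$.
\end{algorithmic}
\end{algorithm}

The first lemma says that the chosen centers are good enough. Routing the optimal clusters to $S$ only merges them, and by \eqref{eq:sub} this adds no violation. Throughout, let
\[
\rho=3^{p-1}(2+\alpha).
\]

\begin{restatable}{lemma}{lpbound}\label{lem:lp}
If $S$ satisfies \eqref{eq:centers}, then $\OPT^{\mathrm{LP}}\le\rho\,\OPT$.
\end{restatable}

\emph{Flow rounding} on a set $B$ of points works as follows. Each $j\in B$ supplies one unit, and sends $x_{ij}$ of it along the path
\[
j\longrightarrow(i,\chi(j))\longrightarrow i\longrightarrow\text{sink}\qquad(i\in S).
\]
The first arc costs $d^p(j,i)/n_{\chi(j)}$ per unit, and the others are free. Confine each arc between the floor and the ceiling of its total flow, and compute an integral min-cost flow. Its values on the first arcs are the entries $\hat x_{ij}$ for $j\in B$.\footnote{The appendix of~\cite{zem} encodes the lower bounds as node demands, which also lets an arc carrying an integer amount gain one unit. Our proof covers that version too. It uses only that $x$ gives a feasible flow and that no arc changes by more than $1$.} By \eqref{eq:sub}, rounding raises the violation of color $h$ at center $i$ by at most $f_h(\hat x_i-x_i)$. Bounding this quantity gives the second lemma.

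\begin{restatable}{lemma}{flowbound}\label{lem:flow}
The assignment $\hat x$ in Algorithm~\ref{alg:flow} satisfies $\|D(\hat x)\|\le\|D(x)\|+c$.
\end{restatable}

Together, the two lemmas give the main theorem.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
The output of \algr{} has Rawlsian cost at most $\rho\,\OPT_R+c_R$. The output of \algu{} has Utilitarian cost at most $\rho\,\OPT_U+c_U$.
\end{restatable}

\begin{remark}
We have $\rho=2+\alpha$ for $p=1$ and $\rho=6+3\alpha$ for $p=2$. Thus Theorem~\ref{thm:main} implies \eqref{eq:target} for every number of colors, every $\lambda\in[0,1]$, and all tolerances.
\end{remark}

\subsection{Algorithm without Flows: \algn}\label{sec:nearest}
The Rawlsian rounding uses one network per color so that no color's distance cost rises. Sending a point to its nearest center cannot raise that cost either. Call a point $j$ \emph{split} if $x_{ij}>0$ for at least two centers $i$.

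\begin{algorithm}[h!]
\caption{\algn}\label{alg:nearest}
\begin{algorithmic}[1]
\State Choose centers $S$ satisfying \eqref{eq:centers}.
\State Find an optimal vertex of LP \eqref{eq:lp} in its linear form, and let $x$ be its assignment matrix.
\State Obtain $\hat x$ by sending each split point to its nearest center, leaving the other points in place.
\State \textbf{Return} $S$ and the assignment $\hat x$.
\end{algorithmic}
\end{algorithm}

This rule ignores representation. It can afford to, because it moves very few points.

\begin{restatable}{lemma}{fewsplit}\label{lem:split}
At a vertex of the LP, each color has at most $k$ split points.
\end{restatable}

Applying \eqref{eq:sub} to one moved point at a time then recovers the constant $c_R$.

\begin{restatable}{theorem}{nearestthm}\label{thm:nearest}
For the Rawlsian objective, the output of \algn{} costs at most $\rho\,\OPT_R+c_R$. For the Utilitarian objective, it costs at most $\rho\,\OPT_U+c_U$ if $m\le2$, and at most $\rho\,\OPT_U+\frac{m+1}{2}\,c_U$ in general.
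\end{restatable}

\begin{remark}
For the Utilitarian objective with three or more colors, we obtain the exact constant $c_U$ only through flow rounding, in Theorem~\ref{thm:main}.
\end{remark}

\begin{thebibliography}{99}
\bibitem{abbasi} M.~Abbasi, A.~Bhaskara, and S.~Venkatasubramanian. Fair clustering via equitable group representations. In \emph{FAccT}, 2021.
\bibitem{bera} S.~K.~Bera, D.~Chakrabarty, N.~J.~Flores, and M.~Negahbani. Fair algorithms for clustering. In \emph{NeurIPS}, 2019. arXiv:1901.02393.
\bibitem{bercea} I.~O.~Bercea, M.~Gro{\ss}, S.~Khuller, A.~Kumar, C.~R\"osner, D.~R.~Schmidt, and M.~Schmidt. On the cost of essentially fair clusterings. In \emph{APPROX/RANDOM}, 2019. arXiv:1811.10319.
\bibitem{brieden} A.~Brieden, P.~Gritzmann, and F.~Klemm. Constrained clustering via diagrams: A unified theory and its applications to electoral district design. arXiv:1703.02867, 2017.
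\bibitem{cheng} K.~Cheng, G.~Mo, S.~Song, and H.~Ding. A $(3+\epsilon)$-approximation for fair $k$-means and a matching lower bound. arXiv:2609.07974, 2026.
\bibitem{chierichetti} F.~Chierichetti, R.~Kumar, S.~Lattanzi, and S.~Vassilvitskii. Fair clustering through fairlets. In \emph{NeurIPS}, 2017.
\bibitem{dickerson} J.~Dickerson, S.~A.~Esmaeili, J.~Morgenstern, and C.~J.~Zhang. Fair clustering: Critique, caveats, and future directions. arXiv preprint, 2024.
\bibitem{ghadiri} M.~Ghadiri, S.~Samadi, and S.~Vempala. Socially fair $k$-means clustering. In \emph{FAccT}, 2021.
\bibitem{goyal} D.~Goyal and R.~Jaiswal. Tight FPT approximation for socially fair clustering. arXiv:2106.06755, 2021.
\bibitem{hakim} R.~Hakim, A.-A.~Stoica, C.~H.~Papadimitriou, and M.~Yannakakis. The fairness-quality trade-off in clustering. In \emph{NeurIPS}, 2024. arXiv:2408.10002.
\bibitem{lst} J.~K.~Lenstra, D.~B.~Shmoys, and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming}, 46:259--271, 1990.
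\bibitem{schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{zem} C.~J.~Zhang, S.~A.~Esmaeili, and J.~Morgenstern. Welfare-centric clustering. In \emph{AISTATS}, PMLR 300:1684--1692, 2026. Our comparisons refer to arXiv:2508.10345.
\end{thebibliography}

\appendix
\section{Useful Facts}
Both facts are standard~\cite{schrijver}. Theorem~\ref{thm:main} uses the first. The second shows that Step~2 of \algn{} can be carried out in polynomial time, since the constraints force $x$, $t$, and $z$ to be nonnegative.

\begin{fact}\label{fact:flow}
If a network with integer supplies and finite integer lower and upper arc bounds has a feasible flow, then some min-cost flow is integral. Such a flow can be found in polynomial time.
\end{fact}

\begin{fact}\label{fact:vertex}
A linear program in nonnegative variables with a finite optimum has an optimal vertex. For rational data, one can be found in polynomial time.
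\end{fact}

\section{Omitted Proofs}
The first three proofs make up the whole argument for the guarantees of~\cite{zem}.

\lpbound*
\begin{proof}
Let $(S^*,\phi^*)$ be optimal. Define $\phi':\cC\to S$ by sending the entire cluster of each $i^*\in S^*$ to one center of $S$ nearest to $i^*$. Stars and primes mark the quantities of these two solutions.

Every cluster of $\phi'$ is a disjoint union of clusters of $\phi^*$, so $\cV'_h\le\cV^*_h$ by \eqref{eq:sub}. For a point $j$ with $\phi^*(j)=i^*$, the triangle inequality gives
\[
d(j,\phi'(j))\le d(j,i^*)+d(i^*,S)\le 2\,d(j,i^*)+d(j,S).
\]
By convexity, $(2a+b)^p\le3^{p-1}(2a^p+b^p)$ for $a,b\ge0$. Summing over $j\in\cC^h$ yields $\cD'_h\le3^{p-1}\bigl(2\cD^*_h+n_h\delta_h(S)\bigr)$. Hence, in every coordinate,
\[
D'\le3^{p-1}\bigl(2D^*+\lambda\,\delta(S)\bigr).
\]
Also $\lambda\,\delta(S^*)\le D^*$ in every coordinate, so \eqref{eq:centers} gives $\lambda\|\delta(S)\|\le\alpha\|D^*\|$. Since $\phi'$ is feasible for \eqref{eq:lp}, we conclude that $\OPT^{\mathrm{LP}}\le\|D'\|\le3^{p-1}(2+\alpha)\|D^*\|=\rho\,\OPT$.
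\end{proof}

\flowbound*
\begin{proof}
In each network $x$ gives a feasible flow. By Fact~\ref{fact:flow}, the integral min-cost flow exists and costs no more. Let $e=\hat x-x$, and let $q$ be the number of networks.

The arc $(i,h)\to i$ initially carries $x_i(\cC^h)$, so $|e_i(\cC^h)|\le1$. The $q$ arcs $i\to\text{sink}$ together initially carry $x_i(\cC)$, so $|e_i(\cC)|\le q$. As $\ell_h,u_h\in[0,1]$, it follows that $f_h(e_i)\le q+1$. By \eqref{eq:sub}, $f_h(\hat x_i)\le f_h(x_i)+q+1$. Summing over the centers and using the linearity of $\cD_h$, we get
\[
D_h(\hat x)\le D_h(x)+\lambda\,\frac{\cD_h(e)}{n_h}+\frac{(q+1)k}{n_h}.
\]
For the Rawlsian objective, $q=m$ and the cost comparison says that $\cD_h(e)\le0$ for every $h$. Taking the maximum over $h$ gives the bound with $c_R$. For the Utilitarian objective, $q=1$ and the comparison says that $\sum_h\cD_h(e)/n_h\le0$. Summing over $h$ gives the bound with $c_U$.
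\end{proof}

\mainthm*
\begin{proof}
By Lemmas~\ref{lem:flow} and~\ref{lem:lp}, $\|D(\hat x)\|\le\OPT^{\mathrm{LP}}+c\le\rho\,\OPT+c$.
\end{proof}

The remaining two proofs concern \algn. They use neither Fact~\ref{fact:flow} nor Lemma~\ref{lem:flow}.

\fewsplit*
\begin{proof}
Suppose color $h$ has $s>k$ split points. Their columns of $x$ contain at least $2s$ positive entries. Consider matrices $w$ supported on these entries, with all column sums zero, all row sums zero, and $\cD_h(w)=0$. One row equation follows from the other row and column equations. This leaves at most $s+(k-1)+1<2s$ homogeneous equations, so some solution $w$ is nonzero.

For small $\varepsilon>0$, both matrices $x\pm\varepsilon w$ are nonnegative with column sums $1$. For every center $i$ and color $g$, they have the same values $x_i(\cC^g)$ and $\cD_g(x)$ as $x$. The other constraints depend on $x$ only through these values, so both matrices are feasible with the remaining variables unchanged. The vertex is then the midpoint of two distinct feasible points, a contradiction.
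\end{proof}

\nearestthm*
\begin{proof}
Moving a point to its nearest center increases no $\cD_h$. Moving point $j$ adds at most one unit of it to one center and removes at most one unit in total from the others. By \eqref{eq:sub} and the identity $f_h(ay)=af_h(y)$ for $a\ge0$, this raises $\cV_h$ by at most
\[
f_h(\one_j)+f_h(-\one_j)=
\begin{cases}
2-\sigma_h & \text{if }\chi(j)=h,\\
\sigma_h & \text{otherwise,}
\end{cases}
\qquad\text{where }\sigma_h=\ell_h+u_h\in[0,2].
\]
At most $k$ points of each color move, by Lemma~\ref{lem:split}. Therefore
\[
D_h(\hat x)-D_h(x)\le\frac{k}{n_h}\bigl(2+(m-2)\sigma_h\bigr).
\]
If $m\le2$, the right side is at most $2k/n_h$. The maximum of this over $h$ is at most $c_R$, and its sum is $c_U$.

If $m\ge3$, then $\sigma_h\le r_h+1$ shows that the right side is at most $km/n_h+km/n$. The maximum of this over $h$ is at most $c_R$, because $m/n\le1/\min_hn_h$. Its sum is at most $\frac{m+1}{2}c_U$, because $m^2/n\le\sum_h1/n_h$ by Cauchy--Schwarz.

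In each case, Lemma~\ref{lem:lp} gives $\|D(x)\|\le\rho\,\OPT$, and the theorem follows.
\end{proof}

\end{document}
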